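# The Worst-Case Regret of Optimistic Sampling in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case Bayesian regret of variational Bayesian optimistic sampling (VBOS) in zero-sum games with bandit feedback. For an agent with $A$ actions, an opponent with $m$ actions and $T$ rounds, O'Donoghue and Lattimore bound the regret of every policy in their optimistic set by $\tilde O(\sqrt{mAT})$. We show that for bounded payoffs, and for all $m\ge1$ and $A,T\ge2$, the true rate is
$$\tilde\Theta\Big(\min\big\{\sqrt{mAT},\;T^{\frac{A+2}{A+4}}\big\}\Big).$$
The upper bound covers every prior and every optimistic algorithm. For fixed $A$, optimism therefore gives sublinear regret however many actions the opponent has. The lower bound uses independent entries and win/lose rewards, and holds for VBOS and K-learning under any tie-breaking rule. Both halves come from viewing an optimistic agent as a cutting-plane method.

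## 1 Introduction

We study an agent that repeatedly plays an unknown zero-sum matrix game, observing the opponent's action and a noisy payoff. O'Donoghue, Lattimore and Osband [11] gave $\tilde O(\sqrt{mAT})$ regret bounds for UCB and K-learning in this problem. O'Donoghue and Lattimore [10] then identified a convex set of *optimistic* policies that all share this guarantee. Their algorithm, VBOS, plays the most optimistic member of the set.

The guarantee is vacuous once $m\ge T$. Adversarial bandit algorithms have no dependence on $m$ [3, 4], yet Exp3 does worse than the optimistic methods in the experiments of [10, 11]. This raises the question of whether the factor $\sqrt m$ belongs to optimism or only to its analysis. Later work has shown that UCB can incur $\Omega(\sqrt T)$ regret on a fixed $2\times2$ game [8], obtained instance-dependent guarantees [6, 8, 13], and studied Thompson sampling and duality gaps [1]. To our knowledge, none of it determines how the regret of these optimistic algorithms depends on $m$.

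Here we answer the question up to logarithmic factors. For fixed $A$, the factor $\sqrt m$ is real until $m$ reaches about $T^{A/(A+4)}$, and additional rows then stop helping the opponent. Against a large opponent the worst-case regret of VBOS is about $T^{2/3}$ with two actions, $T^{5/7}$ with three, and nearly linear with $\log_2T$ actions.

### 1.1 Contributions

1. We prove that every optimistic algorithm has Bayesian regret $\tilde O(T^{(A+2)/(A+4)})$, with no dependence on $m$.
2. We construct games on which VBOS matches the smaller of this bound and $\sqrt{mAT}$, for all $m$, $A$ and $T$.
3. We show that the lower bound persists if the exploration bonus is increased, or if the conditional expectation inequality behind VBOS is replaced by any sharper one.

### 1.2 Preliminaries

A matrix $R\in[-1,1]^{m\times A}$, with columns $R_j$, is drawn from a known prior $\phi$. Its value is $V^\star=\max_{\pi\in\Delta_A}\min_i(R\pi)_i$. In round $t$ the agent and the opponent choose $\pi^t\in\Delta_A$ and $\lambda^t\in\Delta_m$ as functions of the history $\mathcal F_t$, which includes any independent random seeds. Actions $a_t\sim\pi^t$ and $i_t\sim\lambda^t$ are drawn independently. Both players observe them and the reward $r_t=R_{i_ta_t}+\eta_t$. The noise $\eta_t$ is zero-mean and $1$-sub-Gaussian given $(R,\mathcal F_t,i_t,a_t)$.

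Write $\mathbb E^t$ and $\mathbb P^t$ for conditioning on $\mathcal F_t$, and set
$$v_t=\mathbb E^tV^\star,\qquad y_t=(\mathbb E^tR)^\top\lambda^t\in[-1,1]^A .$$
Then
$$\mathrm{BayesRegret}(\phi,\mathrm{alg},T)=\mathbb E\sum_{t=1}^T(V^\star-r_t)=\mathbb E\sum_{t=1}^T(v_t-y_t^\top\pi^t).$$

For a bounded random variable $X$ and $q\in(0,1]$, let
$$u^t(X,q)=\inf_{\tau>0}\ \tau\big(\log\mathbb E^te^{X/\tau}-\log q\big).$$
Taking $\tau\to0$ shows that $u^t(X,q)$ is at most the essential supremum of $X$ under the posterior. Lemma 1 of [10] states that
$$\mathbb E^t[X\mid E]\le u^t(X,q)\quad\text{whenever }\mathbb P^t(E)\ge q.\tag{1}$$
The optimism map and the optimistic set of [10, §4] are
$$\mathcal G^t(\pi)=\inf_{\lambda\in\Delta_m}\sum_j\pi_j\,u^t(\lambda^\top R_j,\pi_j),\qquad \mathcal P^t=\{\pi\in\Delta_A:\mathcal G^t(\pi)\ge v_t\},$$
where terms with $\pi_j=0$ are omitted. An algorithm is *optimistic* if $\pi^t\in\mathcal P^t$ for all $t$. VBOS maximizes $\mathcal G^t$ and is optimistic [10, §4].

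Throughout, $m\ge1$ and $A,T\ge2$. Constants $c,C>0$ are universal, and a tilde hides only a universal power of $\log T$. All proofs are in the appendix.

## 2 Optimistic policies against large opponents

A round $s$ with high regret has $y_s^\top\pi^s$ well below $v_s$. The vector $y_s$ then defines a cut that separates $\pi^s$ from the policies earning $v_s$. We show that an optimistic agent must respect most past cuts, and that it cannot be cut off too often while doing so.

### 2.1 Pooling rounds

The infimum defining $\mathcal G^t$ includes the empirical mixture of the rows played in any set of past rounds. The payoff of such a mixture can be known accurately even if no row has been played twice. This is what removes $m$.

We pool rounds with comparable policies. The *type* of round $t$ is the vector $p$ with $p_j=0$ if $\pi^t_j<1/T$, and otherwise $p_j$ equal to the power of two satisfying $p_j\le\pi^t_j<2p_j$.

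**Lemma 1.** *Let $A\le\log_2T$, $16A/T\le\epsilon\le1$ and $\kappa=\lceil10^4A^2\epsilon^{-2}\log T\rceil$. For any optimistic algorithm, the following holds with probability at least $1-1/T$. For every $t\le T$, fewer than $\kappa$ rounds $s<t$ have the same type as $t$ and satisfy $y_s^\top\pi^t<v_t-\epsilon$.*

### 2.2 Counting cuts

**Definition 1.** A random set $\mathcal C\subseteq\{1,\dots,T\}$ is an *$\epsilon$-chain* if $\{t\in\mathcal C\}\in\mathcal F_t$ for each $t$, and every $t\in\mathcal C$ satisfies
$$y_t^\top\pi^t\le v_t-2\epsilon,\qquad y_s^\top\pi^t\ge v_t-\epsilon\quad\text{for all }s\in\mathcal C,\ s<t.$$

The level $v_t$ moves, so a policy that has been cut off can become admissible again. We handle this with a potential that is convex in the level. Since $v_t$ is a martingale, its movement cannot undo progress on average.

**Lemma 2.** *For $0<\epsilon\le1$, every $\epsilon$-chain satisfies*
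$$\mathbb E|\mathcal C|\le12\log_2(4\sqrt A/\epsilon)\,\big(144\sqrt A/\epsilon\big)^{A/2}.$$

### 2.3 Regret analysis

Together, the lemmas allow about $\epsilon^{-2}\cdot\epsilon^{-A/2}$ rounds with regret of order $\epsilon$. Setting this count equal to $T$ gives the exponent.

**Theorem 1.** *For every prior, every opponent and every optimistic algorithm,*
$$\mathrm{BayesRegret}(\phi,\mathrm{alg},T)\le C\min\Big\{\sqrt{mAT\log T},\ (\log T)^{5/2}\,T^{\frac{A+2}{A+4}}\Big\}.$$

The first term is essentially the bound of [10, §4.1]. The argument there uses a pointwise estimate of the posterior cumulant generating function, which holds in the independent Gaussian model but not for every sub-Gaussian prior. We therefore include a short proof of that term too.

## 3 A matching lower bound

### 3.1 Two properties of the optimism map

**Definition 2.** An *index algorithm* plays a maximizer of an $\mathcal F_t$-measurable function $U^t:\Delta_A\to\mathbb R$ with the following properties.

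- **(U1)** If events $E_j$ satisfy $\mathbb P^t(E_j)\ge\pi_j$ for all $j$, then $U^t(\pi)\ge\min_i\sum_j\pi_j\,\mathbb E^t[R_{ij}\mid E_j]$.
- **(U2)** If row $i$ is deterministic under the posterior, then $U^t(\pi)\le(R\pi)_i$.

VBOS is an index algorithm: (1) gives (U1), and choosing $\lambda=e_i$ gives (U2). So is K-learning, viewed as maximizing the version of $\mathcal G^t$ in which all columns share one $\tau$. Both properties survive multiplying the bonus $u^t(X,q)-\mathbb E^tX$ by any factor above one. They also survive replacing $u^t$ by any smaller function that still satisfies (1).

### 3.2 A long sequence of cuts

Lattice points on stacked paraboloids attain the exponent in Lemma 2.

**Lemma 3.** *Let $d\ge2$, $\epsilon>0$ and $M=\lfloor(160d\epsilon)^{-1/2}\rfloor\ge1$. There are $x^k\in\Delta_d$ and $\ell^k\in[-\frac1{16},\frac1{16}]^d$, for $k=1,\dots,M^d$, such that*
$$\tfrac14\le x^k_1\le\tfrac12,\qquad x^k_2\ge\tfrac14,\qquad(\ell^k)^\top x^k=0,\qquad(\ell^k)^\top x^{k'}\ge\epsilon\quad\text{for }k'>k.$$

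### 3.3 The game and the opponent

The game has $N$ stages. In stage $k$, some rows steer the agent to $x^k$, and another row makes it lose there for a long time. Each of these rows looks harmless until the opponent exposes it.

Fix $2\le d\le A$, $\epsilon>0$ and $1\le N<M^d$, and set
$$B=A-d+1,\quad K=\lceil22\log(2d+2)\rceil,\quad Q=K(d+1),\quad n=\Big\lfloor\frac B{64\epsilon^2}\Big\rfloor,\quad\delta=\frac1{20T(N+1)}.$$

Split the columns into $d$ groups. Group 1 has $B$ columns and every other group has one. The column in group 2 is the *switch column*. Let $x(\pi)\in\Delta_d$ list the masses that $\pi$ gives the groups. A row *built on* $b\in\mathbb R^d$ has entry $b_g$ throughout group $g$, so it pays $b^\top x(\pi)$.

Stage $k$ has $d+1$ templates. These are the *attack* template $\ell^k$ and the *steering* templates
$$s^{k,g}=\delta\big(e_g-(x^k_g+k)\mathbf 1\big),\qquad g=1,\dots,d.$$
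All templates lie in $[-\frac1{16},\frac1{16}]^d$. For $x\in\Delta_d$ we have
$$-(k+1)\delta\le\min_g\,(s^{k,g})^\top x\le-k\delta,\tag{2}$$
with equality on the right exactly when $x=x^k$.

Build $K$ rows on each template, and make the following independent random changes.

- In each of these rows, replace the switch entry by $1$ with probability $1/2$.
- In each attack row, replace the entry in each column $j$ of group 1 by $\ell^k_1-\epsilon+\epsilon\xi_j$. The $\xi_j$ are Bernoulli with mean $1-4^{-1/B}$, drawn afresh for each row, so that $\mathbb P(\xi=0)=1/4$.

Add one deterministic *guard* row built on $e_2-\frac14\mathbf 1$, and fill the matrix with at least one zero row. Rewards take values in $\{-1,1\}$ with mean $R_{i_ta_t}$. The entries are independent, and both they and the noise are $1$-sub-Gaussian, as assumed in [10].

A template row is *exposed* once its switch entry has produced the reward $-1$. This proves that the entry was not replaced by $1$.

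> **Algorithm 1: the opponent**
>
> For $k=1,\dots,N$:
>
> 1. *Probe.* For each template of stage $k$, play its $K$ rows once each, moving to the next template as soon as one is exposed.
> 2. *Attack.* If all $d+1$ templates have an exposed row, play the exposed attack row for $n$ rounds. Stop early once $Z_t=\mathbb P^t(\xi=0)$ leaves $[\frac18,\frac12]$, where $\xi$ belongs to that row.
>
> Play a zero row in all remaining rounds.

This opponent uses only the common history.

### 3.4 Regret analysis

**Lemma 4.** *Suppose that $\epsilon\le2^{-16}/Q$, $1\le N<M^d$, $NQ+2\le m$ and $NB\le\epsilon^2T$. Then every index algorithm has Bayesian regret at least $2^{-15}NB/\epsilon$ against Algorithm 1.*

Choosing the parameters gives the lower bound.

**Theorem 2.** *Let $d=\min\{A,\lceil\log_2T\rceil+1\}$. For all $m$, $A$ and $T$ there are a prior with independent entries and an opponent such that, with rewards in $\{-1,1\}$, every index algorithm satisfies*
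$$\mathrm{BayesRegret}(\phi,\mathrm{alg},T)\ge\frac c{d\log d}\,\min\Big\{\sqrt{mAT},\ T^{\frac{A+2}{A+4}}\Big\}.$$

Both theorems apply to VBOS, and $d=O(\log T)$. This yields our main result.

**Corollary 1.** *The supremum of the Bayesian regret of VBOS over priors, noise laws and opponents is*
$$\tilde\Theta\Big(\min\big\{\sqrt{mAT},\ T^{\frac{A+2}{A+4}}\big\}\Big).$$
*The rate is unchanged if the supremum also ranges over all optimistic algorithms.*

## 4 Connections and interpretations

**Cutting-plane methods.** Kelley's method [7] optimizes a piecewise-linear outer model of the objective, with no preference for staying near earlier iterates. VBOS does the same with $\mathcal G^t$. Nemirovski [9] shows that Kelley's method can be led through many nearly optimal points on a curved surface, and that example inspired ours. In the Bayesian game the agent knows the law of every future cut, which is why our rows need a switch.

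**Convex approximation and eluder dimension.** Sequences like that of Lemma 3 appear as convexified packings in [2]. Lemma 2 measures progress from surrounding test points, an idea that goes back to Dudley's approximation of convex bodies [5]. The greedy division of rounds into lists in the proof of Theorem 1 is taken from the eluder dimension analysis of Russo and Van Roy [12].

**Adversarial bandits.** The rewards in Theorem 2 are bounded, so the algorithm of [3] has regret $O(\sqrt{AT})$ on the same games. The lower bound is thus a cost of maximizing an optimistic index. Already with two actions, VBOS loses a factor of order $T^{1/6}$. Our importance-weighted estimates, and the change of measure within a stage, are standard tools from [4].

## 5 Conclusion

We have shown that the dependence on $m$ in the regret bound for optimistic policies can be capped, and we have located the cap up to logarithms. Below it, the bound of [10] is attained by VBOS itself.

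Some questions remain. The hard prior depends on $T$, and the steering uses the fact that a win/lose reward can rule out a payoff exactly. We do not know whether VBOS attains the same exponent under Gaussian noise. Our opponent is also adaptive and does not always best-respond, so oblivious or best-response opponents may lead to smaller exponents.

## A Appendix

Write $L=\log_2T$. We use Doob's maximal inequality in the form $\mathbb P(\max_t\mathbb E^tX\ge x)\le\mathbb EX/x$ for $X\ge0$.

### Proof of Lemma 1

Since $2\le A\le L$, there are at most $(L+3)^A\le(3L)^A\le T^{2A}$ types. Consider the grid of pairs $(\tilde\pi,\tilde v)\in[0,1]^A\times[-1,1]$ whose coordinates are multiples of $1/T$. It has at most $T^{3A}$ points.

Fix a type $p$ and a grid point. Let $S$ consist of the first $\kappa$ rounds $s\le T$ of type $p$ with $y_s^\top\tilde\pi\le\tilde v-3\epsilon/4$, or all such rounds if there are fewer. Then $\{s\in S\}\in\mathcal F_s$. For $j$ with $p_j>0$, put
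$$D_j=\sum_{s\in S}(R_{i_sj}-y_{sj}).$$

*Concentration.* For $s\in S$ let $\hat y_s=r_s\mathbf 1\{a_s=j\}/\pi^s_j$. If $|w|\le\frac12$ and $|\mu|\le1$, then $e^{w\mu+w^2/2}\le1+w\mu+\frac94w^2$, because $e^z\le1+z+z^2$ for $z\le1$. Taking $w=b/\pi^s_j$ gives, for $|b|\le p_j/2$,
$$\mathbb E[e^{b\hat y_s}\mid R,\mathcal F_s,i_s]\le1+bR_{i_sj}+\frac{9b^2}{4p_j}.$$
Averaging gives the same bound conditional on $\mathcal F_s$, with $y_{sj}$ in place of $R_{i_sj}$. Apply $1+z\le e^z$, and iterate along the filtrations $\sigma(R,\mathcal F_s)$ and $\mathcal F_s$ respectively. This shows that both
$$\mathbb E\exp\Big(b\sum_{s\in S}(\hat y_s-R_{i_sj})\Big)\quad\text{and}\quad\mathbb E\exp\Big(b\sum_{s\in S}(\hat y_s-y_{sj})\Big)$$
are at most $\exp(9\kappa b^2/(4p_j))$.

Let $\theta=\epsilon/72$. Take $b=-2\theta p_j$ in the first expression and $b=2\theta p_j$ in the second. Cauchy–Schwarz gives $\mathbb Ee^{\theta p_jD_j}\le e^{9\kappa\theta^2p_j}$. There are at most $T^{5A+1}$ choices of type, grid point and column. By Doob's inequality, with probability at least $1-1/T$,
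$$\log\mathbb E^te^{\theta p_jD_j}\le9\kappa\theta^2p_j+6A\log T\tag{3}$$
for all these choices and all $t$.

*Contradicting optimism.* Suppose that (3) holds and the conclusion fails at round $t$. Let $p$ be its type, and round $(\pi^t,v_t)$ down to the grid. Rounding changes each $y_s^\top\pi^t-v_t$ by at most $(A+1)/T\le\epsilon/4$. The corresponding set $S$ therefore consists of $\kappa$ rounds before $t$, each with $y_s^\top\pi^t\le v_t-\epsilon/2$.

Both $\lambda=\frac1\kappa\sum_{s\in S}e_{i_s}$ and $\bar y=\frac1\kappa\sum_{s\in S}y_s$ are known at time $t$. If $p_j>0$, then $\lambda^\top R_j=\bar y_j+D_j/\kappa$. Choosing $\tau=1/(\kappa\theta p_j)$, and using (3) and $\pi^t_j\ge1/T$, we obtain
$$u^t(\lambda^\top R_j,\pi^t_j)\le\bar y_j+9\theta+\frac{7A\log T}{\kappa\theta p_j}.$$
For these columns $\pi^t_j<2p_j$. The remaining columns have total mass at most $A/T$ and satisfy $u^t\le1\le\bar y_j+2$. Hence
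$$\mathcal G^t(\pi^t)\le v_t-\frac\epsilon2+9\theta+\frac{14A^2\log T}{\kappa\theta}+\frac{2A}T.$$
Each of the last three terms is at most $\epsilon/8$, which contradicts $\pi^t\in\mathcal P^t$. ∎

### Proof of Lemma 2

*The potential.* Let $\mathcal B$ be the Euclidean ball of radius 3 about the uniform policy, within the affine hull of $\Delta_A$. Let $\mathcal R=\{\epsilon,2\epsilon,4\epsilon,\dots\}\cap[\epsilon,2\sqrt A]$. Then $|\mathcal R|\le J:=\log_2(4\sqrt A/\epsilon)$, and $J\ge2$. Define
$$f_t(\pi)=\min\Big\{1,\ \min_{s\in\mathcal C,\,s<t}(y_s^\top\pi+\epsilon)\Big\},$$
$$F_t(v,z,\rho)=\min_{\pi\in\Delta_A}\Big[(v-f_t(\pi))_++\frac\rho2\|\pi-z\|^2\Big],$$
$$\Phi_t(v)=\sum_{\rho\in\mathcal R}\frac1{\operatorname{vol}\mathcal B}\int_{\mathcal B}F_t(v,z,\rho)\,dz.$$
Since $f_t$ is concave, the bracket is jointly convex in $(v,\pi)$, so $\Phi_t$ is convex. Also $F_{t+1}\ge F_t$, and $\Phi_{t+1}$ is $\mathcal F_t$-measurable. For $|v|\le1$,
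$$0\le\Phi_t(v)\le\sum_{\rho\in\mathcal R}(2+8\rho)\le2J+32\sqrt A\le18J\sqrt A.\tag{4}$$

*The gain from one cut.* Let $t\in\mathcal C$, and let $w$ be the projection of $y_t$ onto $\mathbf 1^\perp$. Since $\|w\|\le\sqrt A$, there is a smallest $\rho\in\mathcal R$ with $\rho\ge\|w\|$. The chain conditions give
$$F_t(v_t,z,\rho)\le\frac\rho2\|\pi^t-z\|^2,\qquad v_t-f_{t+1}(\pi)\ge\epsilon-w^\top(\pi-\pi^t).$$
For $\alpha\in[\frac12,1]$, use $x_+\ge\alpha x$ and complete the square in $\pi$ to get
$$F_{t+1}(v_t,z,\rho)\ge\alpha\epsilon+\frac\rho2\|\pi^t-z\|^2-\frac\rho2\|z-\pi^t+\alpha w/\rho\|^2.$$
Thus $F$ increases by at least $\epsilon/4$ whenever $z$ is within distance $r=\sqrt{\epsilon/(2\rho)}$ of the segment $\{\pi^t-\alpha w/\rho:\frac12\le\alpha\le1\}$.

This neighbourhood lies in $\mathcal B$, and it contains a cylinder of length $1/4$ and radius $r/2$. Indeed, if $\rho>\epsilon$ the segment has length at least $1/4$. If $\rho=\epsilon$ then $r^2=1/2$, and the cylinder fits in one ball of radius $r$.

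Let $\omega_k$ be the volume of the $k$-dimensional unit ball, with $\omega_0=1$, so that $\omega_{k+1}\le2\omega_k$. The fraction of $\mathcal B$ occupied by the cylinder is
$$\frac{\omega_{A-2}(r/2)^{A-2}}{4\,\omega_{A-1}3^{A-1}}\ge\frac1{24}\Big(\frac r6\Big)^{A-2}\ge\frac1{24}\Big(\frac\epsilon{144\sqrt A}\Big)^{A/2-1}.$$
Consequently
$$\Phi_{t+1}(v_t)\ge\Phi_t(v_t)+\zeta\,\mathbf 1\{t\in\mathcal C\},\qquad\zeta=\frac\epsilon{96}\Big(\frac\epsilon{144\sqrt A}\Big)^{A/2-1}.$$

*Summing.* Since $\mathbb E^tv_{t+1}=v_t$, Jensen's inequality gives $\mathbb E^t\Phi_{t+1}(v_{t+1})\ge\Phi_{t+1}(v_t)$. Telescoping and using (4), we find $\zeta\,\mathbb E|\mathcal C|\le18J\sqrt A$, which is the claim. ∎

### Proof of Theorem 1

*The bound without $m$.* If $A>L$ then $T^{(A+2)/(A+4)}\ge T/4$, and the trivial bound $2T$ suffices. Assume $A\le L$. Let $T_\epsilon$ count the rounds with $v_t-y_t^\top\pi^t\ge2\epsilon$, and first take $16A/T\le\epsilon\le1$.

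Keep $\kappa$ initially empty lists for each type. Add each counted round $t$ to the first list of its type in which every member $s$ satisfies $y_s^\top\pi^t\ge v_t-\epsilon$. Discard the round if there is no such list. Every list is an $\epsilon$-chain, and on the event of Lemma 1 nothing is discarded.

Put $H=1296\sqrt A\,L^2$ and $\gamma=(A+4)/2$. Using Lemma 2, $\kappa\le10^4A^2L/\epsilon^2$ and $A\le L$,
$$\begin{aligned}\mathbb ET_\epsilon&\le1+(3L)^A\kappa\cdot12L\,(144\sqrt A/\epsilon)^{A/2}\\&\le1+1.2\cdot10^5(AL/\epsilon)^2(H/\epsilon)^{A/2}\le(H/\epsilon)^\gamma.\end{aligned}$$
The final bound also holds for $\epsilon<16A/T$, where it exceeds $T$. Since $\gamma\ge3$,
$$\mathrm{BayesRegret}\le2\int_0^1\mathbb ET_\epsilon\,d\epsilon\le2\int_0^\infty\min\{T,(H/\epsilon)^\gamma\}\,d\epsilon\le3H\,T^{1-1/\gamma}.$$
Here $1-1/\gamma=(A+2)/(A+4)$ and $H\le1296L^{5/2}$.

*The bound with $m$.* We may assume $mA\le T$. Let $u^t_{ij}=u^t(R_{ij},\pi^t_j)$. Optimism gives $v_t\le\sum_j\pi^t_ju^t_{ij}$ for every $i$. The regret is therefore at most $\mathbb E\sum_t(u^t_{i_ta_t}-R_{i_ta_t})$, and each summand is at most 2.

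Let $S_{ijk}$ be the total noise over the first $k$ visits to $(i,j)$, or over all visits if there are fewer. Then $\mathbb Ee^{\beta S_{ijk}}\le e^{k\beta^2/2}$ for all real $\beta$. Put $\Gamma=4\log T$ and $\beta_k=\sqrt{\Gamma/k}$. By Markov's and Doob's inequalities, outside an event of probability at most $(2mAT+AT)e^{-\Gamma}\le3/T^2$, we have
$$\beta_kS_{ijk}\le\tfrac32\Gamma,\qquad\log\mathbb E^te^{-\beta_kS_{ijk}}\le\tfrac32\Gamma,\qquad\pi^t_{a_t}\ge e^{-\Gamma}$$
for all $i,j$ and all $k,t\le T$.

Suppose that $(i,j)=(i_t,a_t)$ has $k\ge1$ earlier visits, with empirical mean $\hat R=R_{ij}+S_{ijk}/k$. Taking $\tau=1/(k\beta_k)$ gives
$$u^t_{ij}\le\hat R+\tfrac52\sqrt{\Gamma/k}\le R_{ij}+4\sqrt{\Gamma/k}.$$
Summing over visits and applying Cauchy–Schwarz bounds the regret by $2mA+8\sqrt{\Gamma mAT}+3$. ∎

### Proof of Lemma 3

Index the points by pairs $(h,w)\in\{1,\dots,M^2\}\times\{1,\dots,M\}^{d-2}$, listed with $h$ nondecreasing. There are $M^d$ pairs. The point for $(h,w)$ has
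$$x_1=\frac14+\frac{h+\|w\|^2}{4dM^2},\qquad x_{g+2}=\frac{w_g}{4dM}\quad(1\le g\le d-2),$$
and $x_2$ takes the remaining mass. Then $\frac14\le x_1\le\frac12$ and $x_2\ge\frac14$.

Let $\ell$ be the vector that represents, on $\Delta_d$, the affine function
$$x\mapsto\epsilon\Big(dM^2(4x_1-1)-8dM\sum_gw_gx_{g+2}+\|w\|^2-h\Big).$$
Its values at the vertices have magnitude at most $10dM^2\epsilon\le\frac1{16}$. At the point for $(h',w')$ it equals $\epsilon(h'-h+\|w'-w\|^2)$. This is zero for the pair itself and at least $\epsilon$ for every later pair. ∎

The remaining proofs use a standard change of measure.

**Lemma 5.** *Let $\xi_1,\dots,\xi_B$ be independent Bernoulli variables with mean $1-4^{-1/B}$. An adaptive procedure makes at most $n$ pulls. Arm $j\le B$ returns $\pm1$ with mean $b+\epsilon\xi_j\in[-\frac18,\frac18]$, and any other arms do not depend on $\xi$. If $P_\xi$ is the law of the transcript given $\xi$, then*
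$$\mathbb E_\xi\,\mathrm{TV}(P_0,P_\xi)\le\epsilon\sqrt{n/B}.$$

*Proof.* The KL divergence between the two reward laws is at most their $\chi^2$ divergence, which is at most $\frac{64}{63}\epsilon^2$. Let $n_j$ be the expected number of pulls of arm $j$ under $P_0$. The chain rule gives $\mathrm{KL}(P_0\|P_\xi)\le\frac{64}{63}\epsilon^2\sum_j\xi_jn_j$. Since $\mathbb E\xi_j\le(\log4)/B$, the mean divergence is at most $2n\epsilon^2/B$. Apply Pinsker's and Jensen's inequalities. ∎

### Proof of Lemma 4

The matrix needs $NQ+2\le m$ rows, and the stages take at most $N(Q+n)\le NB/\epsilon^2\le T$ rounds. Each observation involves one entry, and both players act on the history alone. The entries therefore remain independent under the posterior.

*The value.* Take a policy with $x(\pi)=x^{N+1}$. Replacing a switch entry by 1 only increases a payoff. By Lemma 3 and (2), every row pays at least $-(N+1)\delta=-1/(20T)$ in every realization. Hence $V^\star\ge-1/(20T)$.

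*Probing succeeds often.* Applying (U1) to this policy with trivial events gives $U^t(\pi^t)\ge-1/20$. Applying (U2) to the guard row then gives $x_2(\pi^t)\ge1/5$ in every round.

Each probe uses a row that has never been played. Given the past, it exposes that row with probability at least $\frac15\cdot\frac12\cdot\frac{15}{32}>\frac1{22}$. Each stage thus reaches its attack with probability at least $1-(d+1)e^{-K/22}\ge\frac12$.

*The agent is steered.* Consider an attack round $t$ of stage $k$. We have
$$\sum_j\mathbb P^t(\xi_j=1)\ge1-Z_t\ge\tfrac12\ge x^k_1.$$
So there is a policy $\pi$ with $x(\pi)=x^k$ and $\pi_j\le\mathbb P^t(\xi_j=1)$ throughout group 1. Apply (U1) with $E_j=\{\xi_j=1\}$ in group 1 and trivial events elsewhere. By independence, the conditioning affects only the current attack row. The rows contribute as follows.

- The current attack row gives $(\ell^k)^\top x^k=0$.
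- Any other exposed attack row belongs to a stage $l<k$, and gives at least $(\ell^l)^\top x^k-\epsilon\ge0$.
- An exposed steering row belongs to a stage $l\le k$, and gives at least $-k\delta$ by (2).
- An unexposed template row has never returned $-1$ from its switch entry, so that entry equals 1 with posterior probability at least $\frac12$. The row gives at least $-\frac1{16}-\epsilon+\frac14\cdot\frac12\cdot\frac{15}{16}>0$.
- The guard row and the zero rows give at least 0.

It follows that $U^t(\pi^t)\ge U^t(\pi)\ge-k\delta$. The exposed steering rows of stage $k$ are known exactly, so (U2) gives $\min_g(s^{k,g})^\top x(\pi^t)\ge-k\delta$. By (2), $x(\pi^t)=x^k$, whichever maximizer is chosen. Therefore
$$\mathbb E^tr_t=-\epsilon\sum_{j\in\text{group 1}}\pi^t_j\,\mathbb P^t(\xi_j=0)\le-\epsilon\,x^k_1Z_t\le-\frac\epsilon{32}.$$

*Attacks last long.* Condition on the history at the start of an attack. The only earlier observation of the attack row was in the switch column, so its $\xi$ still has the prior law. Use Lemma 5 for the transcript of the attack, and let $\bar P=\mathbb E_\xi P_\xi$. At the end of the attack, the posterior probability of $\xi=0$ is $Z=\frac14\,dP_0/d\bar P$. Thus
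$$\mathbb E\big|Z-\tfrac14\big|=\tfrac12\mathrm{TV}(P_0,\bar P)\le\tfrac12\epsilon\sqrt{n/B}\le\tfrac1{16}.$$
Stopping early requires $|Z-\frac14|>\frac18$, which has probability at most $\frac12$. The expected total number of attack rounds is therefore at least $Nn/4$.

*Summing.* There are at most $NQ$ probes, each paying at most 1, and zero rows have mean reward 0. Using $n\ge B/(128\epsilon^2)$ and $Q\le2^{-16}/\epsilon$,
$$\mathrm{BayesRegret}\ge\frac{Nn\epsilon}{128}-NQ-\frac1{20}\ge\frac{NB}{2^{14}\epsilon}-2NQ\ge\frac{NB}{2^{15}\epsilon}.\qquad∎$$

### Proof of Theorem 2

Let $W$ be the minimum in the statement. With $d$ as given, set
$$\epsilon_\star=W/T\le1,\qquad D=2^{16}Q,\qquad\epsilon=\epsilon_\star/D,\qquad N=\lfloor T\epsilon^2/B\rfloor.$$
Since $Q=O(d\log d)$, it suffices to force regret at least $2^{-16}T\epsilon$.

*The case $N\ge1$.* We check the hypotheses of Lemma 4. The conditions on $\epsilon$ and $NB$ hold by definition. Since $B\ge A/d$ and $T\epsilon_\star^2\le mA$, we have $N\le md/D^2$, and so $NQ+2\le3NQ\le m$.

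It remains to show $N<M^d$. As $D\ge1440d$, we have $M\ge\lfloor3\epsilon_\star^{-1/2}\rfloor\ge2\epsilon_\star^{-1/2}$.

- If $d=A$, then $\epsilon_\star\le T^{-2/(A+4)}$ gives $N\le T\epsilon_\star^2\le\epsilon_\star^{-d/2}<M^d$.
- If $d<A$, then $N\le T<2^d\le M^d$.

Lemma 4 now gives regret at least $2^{-15}NB/\epsilon\ge2^{-16}T\epsilon$.

*The case $N=0$.* Here $T\epsilon\le\min\{T,\sqrt{AT}\}$, and an ordinary bandit suffices. Put $\epsilon'=\frac18\min\{1,\sqrt{A/T}\}$. Give the first row the entries $\epsilon'\xi_j$, with $\xi$ as in Lemma 5 for $A$ arms, and set all other entries to 1. The opponent always plays the first row.

Then $\mathbb EV^\star=\frac34\epsilon'$. Comparing with $P_0$ through Lemma 5 gives
$$\mathbb P(\xi_{a_t}=1)\le1-4^{-1/A}+\epsilon'\sqrt{T/A}\le\tfrac58.$$
Every algorithm therefore has regret at least $T\epsilon'/8\ge T\epsilon/64$. ∎
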